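\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,paralist}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\states}{\mathcal{S}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Rm}{R_{\max}}
\newcommand{\gap}{\lvert V_{\pi^*}(s_0)-V_{\pi^*_\N}(s'_0)\rvert}

\title{Simplifying Suboptimality Bounds for\\ Reachability-Aware Goal Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hierarchical Reinforcement Learning (HRL) agent that uses sets of states as goals has fewer
choices to explore, but may collect less reward. Zadem, Mover and Nguyen gave two bounds on this
loss for reachability-aware abstractions. Their proof, however, goes through the distance between
two trajectories, which takes several stages to control and requires the optimal trajectory to end
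exactly at the task goal.

In this paper, we prove both bounds, with the same constants, from one inequality about a real
sequence: the difference between the two rewards is Lipschitz in time. The proof takes a few lines
and uses weaker hypotheses. We also show that the condition on initial states is necessary, and we
sharpen the first bound.
\end{abstract}

\section{Introduction}

In goal-conditioned \emph{Hierarchical Reinforcement Learning} (HRL) \citep{feudal}, one agent
chooses a goal every $k$ steps and another acts to reach it. The algorithms GARA \citep{gara} and
STAR \citep{star} take these goals to be sets of states. They aim at a \emph{reachability-aware
abstraction}, in which every state of one goal is carried into the next goal in $k$ steps. The main
guarantee for this representation is Theorem~1 of \citet{star}. It bounds the value lost through
the abstraction, first for arbitrary goal sets and then for goal sets of bounded diameter.

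However, the proof of that theorem controls more than the statement needs. It estimates how far
apart the two agents are in the state space, whereas their values depend only on their rewards. The
hypothesis on the last goal also concerns only rewards. The proof therefore has to convert rewards
into distances, propagate the distances along both trajectories, and convert them back.

In this paper, we work with the \emph{reward gap} between the two agents throughout. This number
changes slowly, and the hypotheses say directly that it is small at certain times. Each of the two
bounds follows by looking at the nearest such time. We make three contributions:
\begin{enumerate}[(1)]
\item A single scalar inequality that replaces the analysis of distances between trajectories
(Section~\ref{sec:framework}).
\item A proof of both bounds from this inequality, with no auxiliary lemma and no assumption that
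the task goal is reached (Section~\ref{sec:theory} and Appendix~\ref{app:main}).
\item A comparison with the original proof, and two examples that determine how far the hypotheses
and the first bound can be improved (Section~\ref{sec:evaluation}). The proof in (2) does not
depend on this part.
\end{enumerate}

\section{Related Work}

The cost of abstraction has been bounded in several models of HRL. \citet{nachum} control it through
the total variation distance between the state distributions that arbitrary behaviours induce and
those that goals can induce. \citet{avi} consider subgoal regions. They compare with the optimal
policy when the environment is deterministic, the reward is sparse and the regions are bottlenecks.
\citet{luo} bound the loss by a policy mismatch term plus a subgoal reachability penalty. These
results have different hypotheses and conclusions from the theorem studied here.

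The closest work is Appendix~A.1 of \citet{star}, which is the only earlier proof of the theorem that
we know. We keep two of its ideas: comparing the values term by term, and estimating each term from
an earlier or a later time. Our simplification is to apply them to a scalar Lipschitz sequence.
Bounding a Lipschitz function from its values at a few points is itself classical. It underlies the
extension formula of \citet{mcshane} and is standard in numerical integration \citep{baran}. In
reinforcement learning, \citet{metelli} use Lipschitz continuity in time to bound the loss caused by
repeating an action. Our proofs invoke no result from these papers.

\section{Value Comparison via the Reward Gap}
\label{sec:framework}

We use the setting of \citet[Section~4 and Appendix~A.1]{star}. The environment is deterministic,
with state space $\states\subseteq\mathbb{R}^n$, task goal $g^*\in\states$, reward
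$r(s):=-\lVert g^*-s\rVert_2$ and discount factor $0\le\gamma<1$. A transition moves the state by a
distance of at most $\Rm$. A \emph{set-based abstraction} is a map $\N:\states\to2^\states$, whose
values serve as goals.

\subsection{Concrete and Abstract Trajectories}

Fix integers $m,k\ge1$ and let $T:=mk$. The optimal hierarchical policy $\pi^*$ visits the states
$s_0,\dots,s_T$, and its goals are $g_i:=s_{ik}$ for $0\le i\le m$. As in \citet{star}, the optimal
policy $\pi^*_\N$ under the abstraction has the high-level trajectory $\N(g_0),\dots,\N(g_m)$. That
is, it starts at some $s'_0\in\N(g_0)$, and from time $ik$ to time $(i+1)k$ it runs its low-level
policy with target $\N(g_{i+1})$. We write $s'_0,\dots,s'_T$ for the states it visits. The two values
are
\[
V_{\pi^*}(s_0):=\sum_{t=0}^{T}\gamma^t r(s_t),\qquad
V_{\pi^*_\N}(s'_0):=\sum_{t=0}^{T}\gamma^t r(s'_t).
\]

\subsection{The Reward Gap}

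\begin{definition}[Reward Gap]
The reward gap at time $t\in\{0,\dots,T\}$ is $\Delta_t:=r(s_t)-r(s'_t)$.
\end{definition}

The difference of the two values is $\sum_t\gamma^t\Delta_t$. In one step, neither agent can change
its distance to $g^*$ by more than $\Rm$. Hence, for any two times $t$ and $c$,
\begin{equation}
\label{eq:key}
\lvert\Delta_t\rvert\le\lvert\Delta_c\rvert+2\Rm\lvert t-c\rvert. \tag{$*$}
\end{equation}
Intuitively, the only role of the abstraction is to supply times $c$ at which the gap is small.

\section{Theoretical Properties of the Abstraction}
\label{sec:theory}

In this section, we state
\begin{inparaenum}[(i)]
\item the suboptimality theorem of \citet{star}, under weaker hypotheses; and
\item a sharper form of its first bound.
\end{inparaenum}
Appendix~\ref{app:proofs} contains the complete proofs. We begin by recalling their Definition~3.

\begin{definition}[Reachability-Aware Abstraction]
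\label{def:aware}
The abstraction $\N$ is reachability-aware for $g_0,\dots,g_m$, with tolerance $\epsilon>0$, if:
\begin{enumerate}
\item\label{c1} $s\in\N(s)$ for every $s\in\states$.
\item\label{c2} $\N(g_i)\cap\N(g_j)=\emptyset$ whenever $g_i\ne g_j$.
\item\label{c3} For $0\le i<m$, the low-level policy of $\pi^*_\N$ with target $\N(g_{i+1})$, run
for $k$ steps from any state of $\N(g_i)$, ends in $\N(g_{i+1})$.
\item\label{c4} $\lvert r(g_m)-r(s)\rvert\le\epsilon$ for every $s\in\N(g_m)$.
\end{enumerate}
\end{definition}

\begin{theorem}[Suboptimality Bounds]
\label{th:main}
Let $\N$ be reachability-aware with tolerance $\epsilon$. If $\lvert\Delta_0\rvert\le\epsilon$, then
\begin{equation}
\label{eq:b1}
\gap\le
\Bigg(\sum_{0\le t\le T/2}\gamma^t t+\sum_{T/2\le t\le T}\gamma^t(T-t)\Bigg)\cdot2\Rm
+\frac{1-\gamma^{T+1}}{1-\gamma}\,\epsilon .
\end{equation}
If $\N(g_1),\dots,\N(g_m)$ have diameter at most $B$ and $\lvert\Delta_0\rvert\le B$, then
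\begin{equation}
\label{eq:b2}
\gap\le\frac{1-\gamma^{T+1}}{1-\gamma}\,(k\Rm+B).
\end{equation}
\end{theorem}

Equations~\eqref{eq:b1} and~\eqref{eq:b2} are the two bounds in Theorem~1 of \citet{star}. The first
comes from \eqref{eq:key} with $c$ the nearer end of the episode, and the second from \eqref{eq:key}
with $c$ the nearest multiple of $k$.

The conditions on $\Delta_0$ lose nothing relative to the original result. Its statement does not
list an initial condition, but its proof assumes $\lVert s_0-s'_0\rVert_2\le\epsilon$, and its second
part assumes $B\ge\epsilon$. Since $\lvert\Delta_0\rvert\le\lVert s_0-s'_0\rVert_2$, those assumptions
imply ours. Section~\ref{sec:tight} shows that both bounds can fail without an initial condition.
For an arbitrary $s'_0\in\N(g_0)$, Theorem~\ref{th:main} still applies once $\epsilon$ and $B$ are
increased to at least $\lvert\Delta_0\rvert$.

The original proof also assumes $g_m=g^*$. Theorem~\ref{th:main} does not need this assumption, and
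restoring it gives a better bound.

\begin{theorem}[Sharper Bound]
\label{th:sharp}
Let $\N$ be reachability-aware with tolerance $\epsilon$. If $\lvert\Delta_0\rvert\le\epsilon$ and
$g_m=g^*$, then
\begin{equation}
\label{eq:b3}
\gap\le\sum_{t=0}^{T}\gamma^t\big(\epsilon+\Rm\min(2t,\,T-t)\big).
\end{equation}
\end{theorem}

Intuitively, the gap can open at rate $2\Rm$, with one agent approaching $g^*$ while the other
retreats. Near the end, both agents must be close to $g^*$, which saves a factor of two on $T-t$.

\section{Evaluation of the Proof and the Bounds}
\label{sec:evaluation}

We address three questions: 1) Which steps of the original proof are removed? 2) Can the initial
condition be removed too? 3) Can Equation~\eqref{eq:b3} be improved?

\subsection{Environment Setup}

We use two environments on an interval, with $g^*=0$. Each has a single action, so every policy is
optimal. A state with no listed successor stays where it is. In each case $\N$ maps a state to its
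cell in a partition, made of the listed cells and one cell for all remaining states.
\begin{enumerate}
\item \textbf{Merge:} $\states=[0,4]$, $k=1$ and $m=2$. The transitions are $1\mapsto2$,
$4\mapsto2$ and $2\mapsto0$, so $\Rm=2$. The cells are $\{1,4\}$, $\{2\}$ and $\{0\}$. The
trajectories are $(s_t)=(1,2,0)$ and $(s'_t)=(4,2,0)$.
\item \textbf{Detour:} given an integer $q\ge1$ and $0<\eta<\epsilon<1$, let $\states=[0,2q+1]$,
$m=1$ and $k=T=3q$. The transitions follow the two trajectories
\[
s_t=\max(q-t,0),\qquad
s'_t=\begin{cases}q+t+\epsilon-\eta,&0\le t\le q,\\ T-t+\epsilon,&q<t\le T.\end{cases}
\]
The fractional parts $0$, $\epsilon-\eta$ and $\epsilon$ are distinct, so no state receives two
different successors. Here $\Rm=1$, and the cells are $\{s_0,s'_0\}$ and $\{0,\epsilon\}$.
\end{enumerate}
In both environments, $k$ steps carry each listed cell but the last into the next one. Thus
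Definition~\ref{def:aware} holds, with any tolerance in Merge and with tolerance $\epsilon$ in Detour.

\subsection{Comparative Analysis}

The proof of \citet{star} has four components that ours does without:
\begin{enumerate}
\item \textbf{Passing from rewards to distances.} It considers a worst-case trajectory and uses
$r(s_t)\ge r(s'_t)$ at every time, although optimality only compares sums of rewards. We need
neither a worst case nor the sign of $\Delta_t$.
\item \textbf{Propagating distances.} It bounds $\lVert s_{T-1}-s'_{T-1}\rVert_2$ by three chains of
triangle inequalities, through $g_m$, $g_{m-1}$ and $s_0$, and then extends the reasoning to the
other times. Inequality~\eqref{eq:key} covers all times at once.
\item \textbf{Reaching the task goal.} It needs $g_m=g^*$ to turn Condition~\ref{c4} into
$\lVert s_T-s'_T\rVert_2\le\epsilon$. For us, Condition~\ref{c4} is already a bound on $\Delta_T$.
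\item \textbf{A second pass.} It applies the distance argument again for goals of bounded diameter.
We only change $c$.
\end{enumerate}
The third point separates the two methods. When $g_m\ne g^*$, two states on opposite sides of $g^*$
can have equal rewards and be far apart. The distance estimate then fails, while
Theorem~\ref{th:main} still holds. Our proof of Theorem~\ref{th:main} also uses neither optimality nor
Condition~\ref{c2}, and it is valid for any $1$-Lipschitz reward on a metric space.

\subsection{Tightness Analysis}
\label{sec:tight}

Merge answers the second question. The two values differ by $3$. With $\gamma=\epsilon=B=0.1$, every
hypothesis of Theorem~\ref{th:main} holds except those on $\Delta_0$. The right-hand sides of
\eqref{eq:b1} and \eqref{eq:b2} are $0.911$ and $2.331$, so both bounds fail. Moreover, at $\gamma=0$,
Equation~\eqref{eq:b1} is exactly the inequality $\lvert\Delta_0\rvert\le\epsilon$. Our initial
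condition is therefore the weakest under which a given pair of trajectories satisfies \eqref{eq:b1}
for all $\gamma$.

Detour answers the third question. The gap is $\Delta_t=2t+\epsilon-\eta$ for $t\le q$, and
$\Delta_t=T-t+\epsilon$ for $t>q$. The hypotheses of Theorem~\ref{th:sharp} hold, and the two sides of
\eqref{eq:b3} differ by at most $(q+1)\eta$. Since $\eta$ can be arbitrarily small,
Equation~\eqref{eq:b3} is best possible for $m=1$, $k=3q$, $\Rm=1$ and $\epsilon<1$, whatever the
discount factor.

\section{Conclusion}

We derived the two suboptimality bounds for reachability-aware abstractions from one Lipschitz
inequality for the reward gap. The argument keeps the original constants and needs fewer
assumptions. It shows that what matters about a goal set is the spread of the reward on it,
together with the guarantee of arriving there on time. Since \eqref{eq:key} holds along every pair of
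paths with bounded steps, a natural next step is to treat stochastic environments, where the
remaining task is to control the gap when a goal is missed.

\appendix
\section{Proofs of Theorems}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{th:main}}
\label{app:main}

By the triangle inequality, $\lvert r(x)-r(y)\rvert\le\lVert x-y\rVert_2$. One step thus changes each
of $r(s_t)$ and $r(s'_t)$ by at most $\Rm$, which gives \eqref{eq:key}:
\[
\lvert\Delta_t\rvert\le\lvert\Delta_c\rvert+2\Rm\lvert t-c\rvert\qquad(0\le t,c\le T).
\]
For every $i$, both $s_{ik}=g_i$ and $s'_{ik}$ lie in $\N(g_i)$: the former by Condition~\ref{c1}, the
latter by Condition~\ref{c3} applied $i$ times from $s'_0\in\N(g_0)$.

For \eqref{eq:b1}, let $c\in\{0,T\}$ be nearest to $t$. Then $\lvert\Delta_c\rvert\le\epsilon$, by
hypothesis if $c=0$ and by Condition~\ref{c4} if $c=T$. Hence
$\lvert\Delta_t\rvert\le\epsilon+2\Rm\min(t,T-t)$.

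For \eqref{eq:b2}, let $c\in\{0,k,\dots,mk\}$ be nearest to $t$, so that $\lvert t-c\rvert\le k/2$.
Then $\lvert\Delta_c\rvert\le B$, by hypothesis if $c=0$ and by the diameter bound otherwise. Hence
$\lvert\Delta_t\rvert\le B+k\Rm$.

In each case, multiply by $\gamma^t$ and sum over $0\le t\le T$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:sharp}}

Now $r(s_T)=0$, so Condition~\ref{c4} gives $r(s'_T)\ge-\epsilon$. Rewards are nonpositive and change
by at most $\Rm$ per step. Both $r(s_t)$ and $r(s'_t)$ therefore lie in $[-\epsilon-\Rm(T-t),\,0]$,
whence $\lvert\Delta_t\rvert\le\epsilon+\Rm(T-t)$. Inequality~\eqref{eq:key} with $c=0$ gives
$\lvert\Delta_t\rvert\le\epsilon+2\Rm t$. Take the smaller bound, multiply by $\gamma^t$ and sum.
\hfill$\square$

\end{document}
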